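\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,mathtools,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Limits of borrowing of strength in extreme value index estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combining many areas reduces the variance of an extreme value analysis, but the bias of the Pareto approximation does not average out. We determine how much of this bias can be removed. We consider $J$ independent areas with $n$ observations each. Their distributions are unrelated members of a Hall class with a known second-order exponent $\beta$ and a bounded log index. The target is the average of the log extreme value indices, which is the realized intercept of a mixed effects model with unrestricted random effects. Put $L=\log(nJ)$. For all large $n$, the minimax root mean squared error is of order
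\[
(nJ)^{-\beta/(2\beta+1)}\exp\bigl\{\Theta\bigl(L\,(L/n)^{\beta/(2\beta+2)}\bigr)\bigr\}
\]
when $L$ is at most a small multiple of $n$, and it is $\exp\{-\Theta(n)\}$ otherwise. Hence heterogeneous areas attain the rate of a single sample of size $nJ$ if and only if $\log J=O(n^{\beta/(3\beta+2)})$. The upper bounds are attained by averaging one explicit statistic over the areas. We also show that the smallest worst-case bias of any estimator based on one sample from this class is $\exp\{-\Theta(n)\}$, although no form is assumed for the second-order term.
\end{abstract}

\noindent{\it Keywords: Bias--variance trade-off; Extreme value index; Hall class; Minimax risk; Mixed effects model; Small area estimation}

\section{Introduction}\label{Sec1}

Records of rare events are usually short, but they are often available for many subgroups, such as weather stations, insurance portfolios or financial assets. As in small area estimation, we call these subgroups areas (see, Rao and Molina 2015). For heavy-tailed data, the basic parameter of an area is its extreme value index (EVI). It is estimated through a Pareto approximation above a threshold (see, Hill 1975). If the relative error of this approximation at tail probability $p$ is $O(p^\beta)$, the best rate attainable from $n$ observations is $n^{-\beta/(2\beta+1)}$ (see, Hall 1982; Hall and Welsh 1984; Drees 2001; Novak 2014).

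Momoki and Yoshida (2023, 2026) introduced mixed effects models (MEMs) for the EVIs of $J$ areas. A central message of their work is that ``borrowing of strength'' acts on the bias as well as on the variance: when $J$ is large, one can afford higher thresholds. Their theory needs a diverging number of exceedances in every area, together with a condition that controls the resulting bias. They set aside areas of fixed size on the ground that the bias could not then be reduced. Similar bias conditions appear in the theory of pooled and distributed Hill estimators (see, Chen, Li, and Zhou 2022; Daouia, Padoan, and Stupfler 2024). How far the bias can be reduced as $J$ grows is left open.

There is an apparent barrier. A Hill estimator needs at least one exceedance, and even then its bias is generally of order $n^{-\beta}$. This exceeds the rate $(nJ)^{-\beta/(2\beta+1)}$ of a pooled sample as soon as $J\gg n^{2\beta}$. For Student's $t$-distribution with eight degrees of freedom, $n^{2\beta}$ is only $\sqrt n$. Existing bias corrections assume a specific form for the second-order term (see, Feuerverger and Hall 1999; Beirlant et al.\ 1999; Zhou 2026). Placing the thresholds above most area maxima creates another problem. The few exceedances then come preferentially from the areas with the heaviest tails, and the probabilities needed to correct this selection are unknown.

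We show that $n^{-\beta}$ is not a real barrier, and we locate the real ones. Throughout, the areas are independent, $\beta$ is known, and the second-order term is only assumed to be bounded. Apart from a bound on the log EVIs, no relation between the areas is assumed. For the average log EVI, Theorem \ref{Thm1} gives the minimax risk for every $J$ and all large $n$, up to constants that include one in the exponent. There are three regimes.
\begin{itemize}
\item While $\log J=O(n^{\beta/(3\beta+2)})$, heterogeneity costs nothing in the rate, which is $(nJ)^{-\beta/(2\beta+1)}$.
\item Beyond this point, every estimator loses a diverging factor, and we determine the order of its logarithm.
\item Once $\log J$ reaches the order of $n$, the risk stays at $\exp\{-\Theta(n)\}$, however many areas are added.
\end{itemize}
Theorem \ref{Thm2} gives the corresponding bias--variance trade-off for a single sample. It also treats areas of fixed size: with unrestricted random effects, the intercept is not identified, but the ambiguity is exponentially small in $n$. To our knowledge, neither the exponentially small bias nor the threshold $n^{\beta/(3\beta+2)}$ has appeared before.

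Several of our tools come from other fields. Unbiased estimation of approximating polynomials and the dual construction of priors are due to Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Truncating a product according to the joint resolution of its factors is an idea used by Robins et al.\ (2008). Exponentially narrow identified sets are known in discrete panel models (see, Chernozhukov et al.\ 2013), and general bias--variance inequalities are given by Derumigny and Schmidt-Hieber (2023). The new ingredient is to treat the tail probabilities as a renewal sequence. The EVI then becomes the root of a characteristic equation, and the Lagrange expansion of this root yields both the estimator and the least favorable priors.

Section \ref{Sec2} defines the model and the estimator. Section \ref{Sec3} states the main results, and Section \ref{Sec4} applies them to EVI regression. Section \ref{Sec5} discusses limitations. All proofs are in the supplementary material that follows.

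\section{Model and method}\label{Sec2}

We observe positive responses $\{Y_{ij},\ i=1,\ldots,n,\ j=1,\ldots,J\}$, where the $j$th area has distribution function $F_j$.

\subsection{Mixed effects model with unrestricted random effects}\label{Sec2.1}

For a distribution $F$ on $(0,\infty)$, let $Q_F(x)\coloneqq\log F^{\leftarrow}(1-e^{-x})$, where $F^{\leftarrow}$ is the quantile function. Given $\beta,A,M>0$, the Hall class $\HH=\HH(\beta,A,M)$ consists of all $F$ such that
\begin{equation}
Q_F(x)=\mu+\gamma\{x+r(x)\},\qquad |r(x)|\le Ae^{-\beta x}\quad\text{for }x\ge1,\label{Hall}
\end{equation}
for some $\mu\in\mathbb{R}$ and some $\gamma>0$ with $|\log\gamma|\le M$. Here $\gamma$ is the EVI, and we write $\theta(F)\coloneqq\log\gamma$. A tail $1-F(y)=cy^{-1/\gamma}\{1+O(y^{-b})\}$ satisfies (\ref{Hall}) with $\beta=b\gamma$ and some $A$. The function $r$ may oscillate, and $F$ may have atoms. The bound on $r$ is unchanged by the transformations $Y\mapsto aY^{b}$ with $a,b>0$.

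Our target is
\[
\bar\theta\coloneqq J^{-1}\sum_{j=1}^J\theta(F_j).
\]
In the random intercept model $\theta(F_j)=\theta_{\rm A}+U_j$, it equals $\theta_{\rm A}+J^{-1}\sum_jU_j$. We condition on the random effects and impose no distribution on them. The minimax risk is
\[
\RR(n,J)\coloneqq\inf_{\tilde\theta}\ \sup_{F_1,\ldots,F_J\in\HH}\bigl\{E(\tilde\theta-\bar\theta)^2\bigr\}^{1/2},
\]
where the infimum is over all estimators based on all the data.

\subsection{Proposed estimator}\label{Sec2.2}

Consider one area, with order statistics $Y_{(1)}\ge\cdots\ge Y_{(n)}$. Fix integers $m$ and $D$ with $1\le D\le m<n/2$. As a pilot estimator of $\gamma$, let $g$ be the point of $[e^{-M},e^M]$ nearest to
\[
h_m^{-1}\log\frac{Y_{(m+1)}}{Y_{(2m+1)}},\qquad h_m\coloneqq\sum_{i=m+1}^{2m}\frac1i.
\]
We use the ladder of thresholds $\omega_l\coloneqq Y_{(m+1)}e^{lg}$, $l\ge1$. Let $m_l$ be the number of observations above $\omega_l$. Let $s_l$ be the conditional expectation of $e^lm_l/m$, given the lower part of the sample; the conditioning is made precise in Section \ref{S1}.

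For an exact Pareto tail, $s_l=w^l$ with $w\coloneqq e^{1-g/\gamma}$. In general,
\begin{equation}
\theta(F)=\log g+\psi(1/w),\qquad\psi(x)\coloneqq-\log(1+\log x).\label{theta}
\end{equation}
Define the power series
\[
\sigma(\zeta)\coloneqq1+\sum_{l\ge1}s_l\zeta^l,\qquad b(\zeta)\coloneqq\frac1{\sigma(\zeta)}-1+\zeta=\sum_{l\ge1}b_l\zeta^l .
\]
Thus $b_1=1-s_1$, $b_2=s_1^2-s_2$, and so on. The first pole of $\sigma$ depends only on the far tail, so it is at $1/w$ for every $F\in\HH$. This suggests solving $x=1+b(x)$ by Lagrange's formula. Let $b_l^{(k)}$ be the coefficient of $\zeta^l$ in $b(\zeta)^k$, and put
\begin{equation}
P_D(\bm s)\coloneqq\sum_{l=1}^D\sum_{k=1}^l\pi_{l,k}\,b_l^{(k)},\qquad
\pi_{l,k}\coloneqq\frac1{k!}\frac{d^{k-1}}{dx^{k-1}}\bigl\{\psi'(x)x^l\bigr\}\Big|_{x=1}.\label{PD}
\end{equation}
This is a polynomial in $\bm s=(s_1,\ldots,s_D)$. Each of its monomials $s_{l_1}\cdots s_{l_k}$ satisfies $l_1+\cdots+l_k\le D$. This restriction keeps the variance of the products under control.

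We obtain $\hat P_D$ by replacing each monomial, written with $l_1\ge\cdots\ge l_k$, by its conditionally unbiased estimator
\begin{equation}
e^{l_1+\cdots+l_k}\prod_{i=1}^k\frac{m_{l_i}-i+1}{m-i+1}.\label{mono}
\end{equation}
The statistic of the area is $\log g+\hat P_D$. For example, it is $\log g+e\,m_1/m-1$ when $D=1$. We denote its value in the $j$th area by $\hat\theta_j$, and we estimate $\bar\theta$ by
\[
\hat\theta\coloneqq J^{-1}\sum_{j=1}^J\hat\theta_j .
\]

\subsection{Threshold selection}\label{Sec2.3}

We write
\[
L\coloneqq\log(nJ),\qquad\rho\coloneqq(nJ)^{-\beta/(2\beta+1)},\qquad\Lambda\coloneqq L\,(L/n)^{\beta/(2\beta+2)}.
\]
With $n_0\coloneqq n(nJ)^{-1/(2\beta+1)}$ and $m_*\coloneqq n(2L/n)^{1/(\beta+1)}$, we choose
\begin{equation}
m=\lceil m_*\rceil+\lceil n_0\rceil,\qquad D=\lceil\log(m/n_0)\rceil.\label{tune}
\end{equation}
The highest threshold $\omega_D$ aims at about $n_0$ exceedances per area. This number is below one when $J>n^{2\beta}$. If $L>c_0n$, with $c_0$ as in Theorem \ref{Thm1}, we replace $J$ in (\ref{tune}) by the real number $J_0$ defined by $\log(nJ_0)=c_0n$.

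\section{Asymptotic properties}\label{Sec3}

\subsection{Conditions}\label{Sec3.1}

We use the following conditions.
\begin{enumerate}
\item[(A1)] All observations are independent, and $Y_{1j},\ldots,Y_{nj}$ have distribution $F_j$.
\item[(A2)] $F_j\in\HH(\beta,A,M)$ for every $j$, where $\beta$, $A$ and $M$ are fixed and known.
\end{enumerate}
No condition links $J$ to $n$. The positive constants $c,c_0,c_1,C$ and $n_*$ below depend only on $(\beta,A,M)$.

\subsection{Minimax risk}\label{Sec3.2}

\begin{theorem}\label{Thm1}
Suppose that (A1) and (A2) hold. There are constants such that, for all $n\ge n_*$ and all $J\ge1$,
\begin{align}
c\,\rho\,e^{c\Lambda}\le\RR(n,J)&\le C\rho\,e^{C\Lambda}&&\text{if }L\le c_0n,\label{main1}\\
e^{-Cn}\le\RR(n,J)&\le e^{-cn}&&\text{if }L>c_0n.\label{main2}
\end{align}
Both upper bounds are attained by $\hat\theta$.
\end{theorem}

\begin{corollary}\label{Cor1}
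Suppose that (A1) and (A2) hold, and let $J=J_n$ and $n\to\infty$. Then
\[
\RR(n,J)=O\bigl((nJ)^{-\beta/(2\beta+1)}\bigr)\quad\text{if and only if}\quad\log J=O\bigl(n^{\beta/(3\beta+2)}\bigr).
\]
Moreover, $\RR(n,J)=(nJ)^{-\beta/(2\beta+1)+o(1)}$ whenever $\log J=o(n)$.
\end{corollary}

\begin{remark}\label{Rem1}
The rate $\rho$ cannot be improved even if all $F_j$ are known to be equal. Thus, within the range of Corollary \ref{Cor1}, $J$ unknown indices, scales and slowly varying functions cost only a constant factor. This range contains every polynomial growth of $J$.
\end{remark}

\begin{remark}\label{Rem2}
The form of $\Lambda$ has the following origin. Let $\eps=(m/n)^\beta$ be the departure from the Pareto tail at the lowest threshold. In both the upper and the lower bound, the terms of order $k+1$ in the Lagrange expansion have relative size about $(\eps L^2)^k/(k!)^2$. Their sum is $\exp\{\Theta(\sqrt\eps L)\}$. Their variance is under control when $\eps m$ is at least of order $L$, which gives $\eps\asymp(L/n)^{\beta/(\beta+1)}$.
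\end{remark}

\begin{remark}\label{Rem3}
The upper bounds also hold for $J^{-1}\sum_j\varphi(\theta(F_j))$, for any entire function $\varphi$ that is real on $\mathbb{R}$, with constants depending on $\varphi$. One replaces $\log g$ by $\varphi(\log g)$ and $\psi$ by $\varphi(\log g+\psi)-\varphi(\log g)$. The proof uses only a bound on $|\psi'|$. The choice $\varphi(t)=t^2$ covers the empirical variance of the random effects.
\end{remark}

\subsection{Smallest bias and its cost in variance}\label{Sec3.3}

For statistics $\tilde\theta$ of a single sample of size $n$, define
\begin{align*}
B_n&\coloneqq\inf_{\tilde\theta}\sup_{F\in\HH}|E_F\tilde\theta-\theta(F)|,\\
V_n(B)&\coloneqq\inf\Bigl\{\sup_{F\in\HH}{\rm var}_F(\tilde\theta):\ \sup_{F\in\HH}|E_F\tilde\theta-\theta(F)|\le B\Bigr\}.
\end{align*}
If the $F_j$ are drawn independently from a prior $\Pi$ on $\HH$, infinitely many areas reveal only the mixture $P_\Pi\coloneqq\int F^{\otimes n}d\Pi(F)$. The remaining ambiguity of the intercept is
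\[
d_n\coloneqq\sup\Bigl\{\Bigl|\int\theta\,d\Pi-\int\theta\,d\Pi'\Bigr|:\ P_\Pi=P_{\Pi'}\Bigr\}.
\]

\begin{theorem}\label{Thm2}
For the class $\HH$ in (A2) and all $n\ge n_*$, the following statements hold.
\begin{enumerate}
\item[(i)] $e^{-Cn}\le d_n\le2B_n\le e^{-cn}$.
\item[(ii)] Let $e^{-c_1n}\le B\le c\,n^{-\beta/(2\beta+1)}$. Put $L_B\coloneqq\log(1/B)$ and $\Lambda_B\coloneqq L_B(L_B/n)^{\beta/(2\beta+2)}$. Then
\[
c\,n^{-1}B^{-1/\beta}e^{c\Lambda_B}\le V_n(B)\le C\,n^{-1}B^{-1/\beta}e^{C\Lambda_B}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{Rem4}
The Hill estimator with $k$ exceedances has bias of order $(k/n)^\beta$ and variance of order $1/k$. Part (ii) shows that this trade-off can be continued to ``fractional'' $k$, down to $k=\exp\{-O(n^{\beta/(3\beta+2)})\}$, and no further.
\end{remark}

\begin{remark}\label{Rem5}
In distributed inference, $J$ machines hold samples from the same $F$ and one statistic is averaged over them. The worst-case mean squared error of such an average is at least half of $\sup_F{\rm bias}^2+J^{-1}\sup_F{\rm var}$, and hence at least $\RR(n,J)^2/2$. Therefore, averaging can attain the full-sample rate over $\HH$ exactly in the range of Corollary \ref{Cor1}.
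\end{remark}

\section{Application}\label{Sec4}

We now consider the nested error model of Momoki and Yoshida (2023),
\begin{equation}
\log\gamma(U_j,\bm x)=\theta_{\rm A}+U_j+\bm\theta_{\rm B}^\top\bm x,\label{MEM}
\end{equation}
with discrete covariates such as calendar dummies. Suppose that $\bm x$ takes finitely many fixed values and that the corresponding vectors $(1,\bm x^\top)$ have full rank. We call each combination of an area and a covariate value a cell.

In each cell, we compute the statistic of Section \ref{Sec2.2} from $n$ observations, with $M=n$. For each $\bm x$, we average these statistics over the areas. Least squares regression of the averages on $(1,\bm x^\top)$ gives $(\hat\theta_{\rm A},\hat{\bm\theta}_{\rm B})$.

\begin{corollary}\label{Cor2}
Suppose that each cell has at least $n$ observations. Given the random effects, let all observations be independent, and let those of each cell have a common distribution satisfying (\ref{Hall}), with fixed $(\beta,A)$ and the index (\ref{MEM}). Let $n\to\infty$ with $\log J=O(n^{\beta/(3\beta+2)})$, and assume that $P(\max_j|U_j|>n/2)\to0$. Then
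\[
\hat{\bm\theta}_{\rm B}-\bm\theta_{\rm B}=O_P(\rho),\qquad\hat\theta_{\rm A}-\theta_{\rm A}-J^{-1}\sum_{j=1}^JU_j=O_P(\rho).
\]
If the cell sizes are $O(n)$, no estimator of $\bm\theta_{\rm B}$ has error $o_P(\rho)$ uniformly over this model.
\end{corollary}

The condition on the random effects holds if they are Gaussian with a fixed variance, whatever their correlations. Thus the slopes can be estimated at the optimal rate far beyond $J\asymp n^{2\beta}$, without normality and without estimating the second-order term.

\section{Discussion}\label{Sec5}

Borrowing of strength removes much more bias than raising the thresholds of Hill-type estimators would suggest. For the average log EVI over a Hall class, it delivers the rate of a pooled sample until $\log J$ reaches the order $n^{\beta/(3\beta+2)}$. Its ultimate limit is exponentially small in the area size, but positive.

Several questions remain. First, the constants in the exponents of our upper and lower bounds do not match, and we have not made $n_*$ explicit or examined the estimator numerically. Second, the choice (\ref{tune}) uses $\beta$, and adaptation to $\beta$ is not studied here. Third, the lower bounds beyond $\rho$ concern the intercept under unrestricted random effects. They do not apply if the random effects are known to be exactly Gaussian, nor to a slope shared by all areas. Finally, continuous covariates and dependence between the observations of different areas are not covered.

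\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Beirlant, J., Dierckx, G., Goegebeur, Y., and Matthys, G. (1999). Tail index estimation and an exponential regression model. {\it Extremes} 2, 177--200.
\item Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} 39, 1012--1041.
\item Chen, L., Li, D., and Zhou, C. (2022). Distributed inference for the extreme value index. {\it Biometrika} 109, 257--264.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. {\it Econometrica} 81, 535--580.
\item Daouia, A., Padoan, S. A., and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. {\it Bernoulli} 30, 1287--1312.
\item Derumigny, A., and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. {\it Ann. Statist.} 51, 1510--1533.
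\item Drees, H. (2001). Minimax risk bounds in extreme value theory. {\it Ann. Statist.} 29, 266--294.
\item Feuerverger, A., and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. {\it Ann. Statist.} 27, 760--781.
\item Hall, P. (1982). On some simple estimates of an exponent of regular variation. {\it J. R. Stat. Soc. B} 44, 37--42.
\item Hall, P., and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.} 12, 1079--1084.
\item Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3, 1163--1174.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} 113, 221--253.
\item Momoki, K., and Yoshida, T. (2023). Mixed effects models for extreme value index regression. arXiv:2305.05106.
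\item Momoki, K., and Yoshida, T. (2026). Small area estimation of dependent extreme value indices. arXiv:2601.03647.
\item Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. {\it Bernoulli} 20, 979--989.
\item Rao, J. N. K., and Molina, I. (2015). {\it Small Area Estimation}, 2nd ed. Wiley.
\item Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections} 2, 335--421.
\item Whittaker, E. T., and Watson, G. N. (1927). {\it A Course of Modern Analysis}, 4th ed. Cambridge University Press.
\item Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplementary material: proof of theorems}\end{center}

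Unnumbered constants $c$ and $C$ may change from line to line. Both bounds use Lagrange's theorem (see, Section 7.32 of Whittaker and Watson 1927).

\begin{lemma}\label{Lem1}
Let $f$ and $\Psi$ be analytic on a neighborhood of the disc $|x-a|\le\eta$, and let $|f|<\eta$ on its boundary. Then $x=a+f(x)$ has exactly one root $x_*$ in the disc, and
\[
\Psi(x_*)=\Psi(a)+\sum_{k\ge1}\frac1{k!}\frac{d^{k-1}}{dx^{k-1}}\bigl\{\Psi'(x)f(x)^k\bigr\}\Big|_{x=a}.
\]
\end{lemma}

\section{Upper bounds}\label{S1}

We consider one area. In this section, the constants depend only on $(\beta,A)$, and $M\le n$ is arbitrary. We assume that
\begin{equation}
\eps\coloneqq(m/n)^\beta\le\eps_0,\qquad1\le D\le\eps m.\label{range}
\end{equation}
In particular, $1/m\le\eps$ and $m\ge n^{\beta/(\beta+1)}$.

Write $Y_{(i)}=\exp Q_F(E_{(i)})$, where $E_{(1)}>\cdots>E_{(n)}$ are standard exponential order statistics. Let $\FF$ be generated by $\{E_{(i)}:i>m\}$, and put $T\coloneqq E_{(m+1)}$. Given $\FF$, the largest $m$ observations are the ordered values of $Y_i'=\exp Q_F(T+E_i')$, $i\le m$, with i.i.d.\ standard exponential $E_i'$. We define $s_l\coloneqq e^lP(Y_1'>\omega_l\mid\FF)$ and $s_0\coloneqq1$.

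Let $S^{(i)}_l\coloneqq e^lI(Y_i'>\omega_l)$. Since the exceedance sets are nested, (\ref{mono}) is the average of $S^{(i_1)}_{l_1}\cdots S^{(i_k)}_{l_k}$ over distinct indices $i_1,\ldots,i_k$. Hence $E[\hat P_D\mid\FF]=P_D(\bm s)$.

Put $\xi\coloneqq|h_m^{-1}(E_{(m+1)}-E_{(2m+1)})-1|$. The variables $i(E_{(i)}-E_{(i+1)})$ are i.i.d.\ standard exponential, so Bernstein's inequality gives
\begin{equation}
P(\xi>x)\le2e^{-cmx^2},\qquad0<x\le1.\label{Bern}
\end{equation}
By (\ref{Bern}) and the binomial Chernoff bound, the $\FF$-measurable event
\[
\EE\coloneqq\{\xi\le\xi_0,\ \exp(-E_{(2m+1)})\le4m/n\}
\]
satisfies $P(\EE^c)\le Ce^{-cm}$. We define
\[
\Delta\coloneqq\xi+\eps,\qquad\eta\coloneqq C_1(\xi+\sqrt\eps),\qquad\tau\coloneqq e^{\beta-\eta}.
\]
The unnumbered constants in Lemmas \ref{Lem2}--\ref{Lem4} do not depend on $C_1$. We first take $C_1$ large. We then take $\xi_0$, and finally $\eps_0$, small. In particular, $\eta\le\min(\beta,1)/4$ on $\EE$, so that $\tau>1+\eta$.

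On $|x-1|\le1/2$ we have $|\psi'(x)|\le2/(1-\log2)<7$. Cauchy's estimate therefore gives
\begin{equation}
|\pi_{l,k}|\le7k^{-1}a^{1-k}(1+a)^l\qquad\text{for every }0<a\le1/2.\label{pi}
\end{equation}

\begin{lemma}\label{Lem2}
On $\EE$, we have $|w-1|\le C\Delta$, $s_l\le Ce^{C\Delta l}$, $|b_1|\le C\Delta$ and $b(1/w)=1/w-1$. Moreover,
\begin{equation}
\sup_{l\ge2}|b_l|\tau^l\le C\eps,\qquad\sum_{l\ge1}|b_l|\tau^l\le\eta/4.\label{bnorm}
\end{equation}
\end{lemma}

\begin{proof}
On $\EE$ we have $E_{(2m+1)}\ge1$, $|r(E_{(2m+1)})|\le C\eps$, and $|r(T+x)|\le C\eps e^{-\beta x}$ for $x\ge0$. Projection onto $[e^{-M},e^M]$ can only reduce the error of the pilot. Hence $|g/\gamma-1|\le C\Delta$, and so $|w-1|\le C\Delta$.

Put $y_l\coloneqq lg/\gamma+r(T)$, which is at least $l/2$. The event $Y_1'>\omega_l$ is the event $E_1'+r(T+E_1')>y_l$. It forces $E_1'>y_l-C\eps$, and in that range $|r(T+E_1')|\le C\eps e^{-\beta y_l}$. The event therefore lies between the two events $\{E_1'>y_l\pm C\eps e^{-\beta y_l}\}$. It follows that
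\[
s_l=e^{-r(T)}w^l\bigl\{1+O(\eps e^{-\beta lg/\gamma})\bigr\},
\]
and this is also true for $l=0$. This proves the bound on $s_l$. It also gives $|s_l-ws_{l-1}|\le C\eps z^l$ for $l\ge1$, where $z\coloneqq e^{-(\beta-C\Delta)}$.

Now $(1-w\zeta)\sigma(\zeta)=1+\sum_{l\ge1}(s_l-ws_{l-1})\zeta^l$. Write its reciprocal as $1+v(\zeta)$. The geometric series gives
\[
|v_l|\le\sum_{k=1}^l\binom{l-1}{k-1}(C\eps)^kz^l=C\eps(1+C\eps)^{l-1}z^l.
\]
Since $b(\zeta)=(1-w)\zeta+(1-w\zeta)v(\zeta)$, we obtain $b(1/w)=1/w-1$, $|b_1|\le C\Delta$, and $|b_l|\le C\eps e^{-(\beta-C\Delta)l}$ for $l\ge2$. For large $C_1$, the last bound gives $|b_l|\tau^l\le C\eps e^{-\eta l/2}$. Thus the sum in (\ref{bnorm}) is at most $C\Delta+C\eps/\eta\le\eta/4$.
\end{proof}

\begin{lemma}\label{Lem3}
On $\EE$, $|P_D(\bm s)-\psi(1/w)|\le C(\eps+\xi^2)e^{-(\beta-2\eta)D}$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lem2}, $|b|\le\eta/4$ on the disc $|x-1|\le\eta$, and $1/w$ is a root of $x=1+b(x)$ in this disc. Lemma \ref{Lem1} gives
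\[
\psi(1/w)=\sum_{k\ge1}\sum_{l\ge k}\pi_{l,k}b_l^{(k)}.
\]
The double series converges absolutely by (\ref{pi}) with $a=\eta$ and (\ref{bnorm}). We must bound the terms with $l>D$, for which $l\ge2$.

If $k<l$, each product $b_{l_1}\cdots b_{l_k}$ in $b_l^{(k)}$ has a factor with $l_i\ge2$. We bound that factor by the supremum in (\ref{bnorm}) and sum freely over the other indices. This gives $|b_l^{(k)}|\tau^l\le Ck\eps(\eta/4)^{k-1}$. By (\ref{pi}) with $a=\eta$,
\[
\sum_{k<l}|\pi_{l,k}b_l^{(k)}|\le C\eps e^{-(\beta-2\eta)l}.
\]
If $k=l$, then (\ref{pi}) with $a=1/2$ gives $|\pi_{l,l}b_1^l|\le7(C\Delta)^l\le C\Delta^2e^{-\beta l}$. Summing over $l>D$ proves the lemma.
\end{proof}

\begin{lemma}\label{Lem4}
On $\EE$, ${\rm var}(\hat P_D\mid\FF)\le Cm^{-1}e^{(1+3\eta)D}$.
\end{lemma}

\begin{proof}
{\it Step 1.} We bound the Taylor coefficients $p_{l_1\cdots l_q}\coloneqq\partial_{l_1}\cdots\partial_{l_q}P_D(\bm s)/q!$. They vanish unless $l_1+\cdots+l_q\le D$.

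Let $\|\cdot\|$ be the sum of the absolute coefficients of a power series, which is a submultiplicative norm. By (\ref{bnorm}), $\|b\|\le\eta/4$ and $\|1/\sigma\|\le3$. Replace $\sigma$ by $\sigma+\delta$, where $\delta$ is a complex polynomial without constant term and $\|\delta\|\le\eta/72$. Then $b$ changes by $\sigma^{-1}\sum_{i\ge1}(-\delta/\sigma)^i$, whose norm is at most $18\|\delta\|\le\eta/4$. By (\ref{pi}), the perturbed value of $P_D$ is bounded by
\[
\sum_{k\ge1}7\eta^{1-k}e^{\eta D}(\eta/2)^k=7\eta e^{\eta D}.
\]
Take $\delta=\sum_{i\le q}z_i\zeta^{l_i}$ with $|z_i|\le\eta/(72q)$. Cauchy's estimate in $(z_1,\ldots,z_q)$ and $q^q/q!\le e^q$ give
\begin{equation}
|p_{l_1\cdots l_q}|\le C^q\eta^{1-q}e^{\eta D}.\label{p}
\end{equation}

{\it Step 2.} Let $\Gamma$ be the conditional covariance matrix of $(S_l^{(1)})_{l\le D}$. For $l\le l'$, Lemma \ref{Lem2} gives
\[
E[S^{(1)}_lS^{(1)}_{l'}\mid\FF]=e^ls_{l'}\le Ce^{(1+\eta)(l+l')/2}e^{-(l'-l)/4}.
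\]
The last factor has bounded row sums. Hence $\Gamma\preceq C\,{\rm diag}(e^{(1+\eta)l})$ in the positive semidefinite order, and this order is preserved by tensor powers.

{\it Step 3.} Substitute $S^{(i)}_l=s_l+(S^{(i)}_l-s_l)$ into $\hat P_D$. The terms of degree $q$ in the centered variables form a completely degenerate $U$-statistic with kernel
\[
\sum_{l_1,\ldots,l_q}p_{l_1\cdots l_q}\prod_{i=1}^q(S^{(i)}_{l_i}-s_{l_i}).
\]
These statistics are orthogonal for different $q$. By Step 2,
\[
{\rm var}(\hat P_D\mid\FF)\le\sum_{q=1}^D\binom mq^{-1}C^q\sum_{l_1+\cdots+l_q\le D}p_{l_1\cdots l_q}^2\,e^{(1+\eta)(l_1+\cdots+l_q)}.
\]
Since $D\le m/2$, we have $\binom mq^{-1}\le q!(2/m)^q$. For $l\le D$, the equation $l_1+\cdots+l_q=l$ has at most $D^{q-1}/(q-1)!$ solutions. With (\ref{p}), the variance is at most
\[
\frac Cm\,e^{(1+3\eta)D}\sum_{q\ge1}q\Bigl(\frac{CD}{m\eta^2}\Bigr)^{q-1}.
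\]
By (\ref{range}), $D/(m\eta^2)\le C_1^{-2}$. The series is therefore bounded when $C_1$ is large.
\end{proof}

\begin{proposition}\label{Pro1}
Suppose that (\ref{range}) holds and $M\le n$. Uniformly over $F\in\HH$, the statistic $\hat\theta_1=\log g+\hat P_D$ satisfies
\begin{align*}
|E\hat\theta_1-\theta(F)|&\le C\eps e^{-\beta D}e^{C\sqrt\eps D},\\
E\{\hat\theta_1-\theta(F)\}^2&\le C\bigl(m^{-1}e^D+\eps^2e^{-2\beta D}\bigr)e^{C\sqrt\eps D}.
\end{align*}
\end{proposition}

\begin{proof}
By (\ref{Bern}), $E[\xi^8;\EE]\le Cm^{-4}\le C\eps^4$ and $E[e^{CD\xi};\EE]\le Ce^{C'D^2/m}$, where $D^2/m\le\sqrt\eps D$. We combine these bounds with (\ref{theta}), Lemmas \ref{Lem3} and \ref{Lem4}, and the Cauchy--Schwarz inequality. This shows that the contributions of $\EE$ satisfy the stated bounds.

To treat $\EE^c$, we bound $\hat P_D$ deterministically. The estimator (\ref{mono}) lies in $[0,e^{l_1+\cdots+l_k}]$. So we may take absolute values of all coefficients in (\ref{PD}) and put $s_l=e^l$. The series $b$ is then majorized by $\zeta+\sum_{i\ge1}(\sum_{l\ge1}e^l\zeta^l)^i$, which is below $1/4$ at $\zeta=1/100$. By (\ref{pi}) with $a=1/2$, we obtain $|\hat P_D|\le7\cdot150^D$.

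Thus $|\hat\theta_1-\theta(F)|\le2n+7\cdot150^D$ always. Recall that $D\le\eps_0m$ and $m\ge n^{\beta/(\beta+1)}$. For small $\eps_0$, the contribution of $\EE^c$ to either moment is at most $Ce^{-cm}\le Cm^{-1}e^{-\beta D}$. This is absorbed in both bounds because $1/m\le\eps$.
\end{proof}

\section{Lower bounds}\label{S2}

Let $X=\log Y\ge0$ have a continuous, strictly increasing cumulative hazard $H$. By (\ref{Hall}), the law of $Y$ belongs to $\HH$, with $\gamma=1/\alpha$, provided that $|\log\alpha|\le M$ and, for some $d$,
\begin{equation}
|H(x)-\alpha x-d|\le Ae^{-\beta H(x)}\qquad\text{for all }x\ge0.\label{haz}
\end{equation}
We write $F^0$ for the law with $H(x)=x$, and $E_0$ for expectation under it.

\begin{lemma}\label{Lem5}
Let $\Pi_+$ and $\Pi_-$ be priors on $\HH\cap\{|\theta|\le1\}$ whose means of $\theta$ differ by $G$. Suppose that $J\chi^2(P_{\Pi_+}\|P_{\Pi_-})\le1/4$. If $JG^2\ge128$, or if both priors are point masses, then $\RR(n,J)\ge G/10$.
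\end{lemma}

\begin{proof}
Draw the $F_j$ independently from $\Pi_+$ or from $\Pi_-$. The two laws of the data are within total variation distance $(e^{1/4}-1)^{1/2}/2<0.27$. Under each prior, $\bar\theta$ is within $G/4$ of its mean with probability at least $7/8$, by Chebyshev's inequality. Consider the test that selects the prior mean nearer to a given estimator. Its two error probabilities sum to at least $0.73$. Hence, under one of the priors, the estimation error is at least $G/4$ with probability at least $0.24$.
\end{proof}

The next lemma is the bound of Hall and Welsh (1984), in our notation.

\begin{lemma}\label{Lem6}
For all large $n$ and all $J$, $\RR(n,J)\ge c\rho$.
\end{lemma}

\begin{proof}
For small $\delta\ne0$, take $H(x)=x+\delta(x-x_0)_+$ with $e^{-\beta x_0}=|\delta|/(A\beta)$. Then (\ref{haz}) holds with $\alpha=1+\delta$, because $(x_0-x)_+\le\beta^{-1}e^{\beta(x_0-x)}$. The $\chi^2$ divergence of this law from $F^0$ is $e^{-x_0}\delta^2/(1+2\delta)\le C|\delta|^{2+1/\beta}$. Apply Lemma \ref{Lem5} to the two point masses, with $\delta$ a small multiple of $\rho$.
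\end{proof}

We now construct a family indexed by an angle $t\in[0,2\pi]$. In the rest of this section, $\eps$ is a small free parameter. For large constants $K$ and $C_2\ge4$, put
\[
\beta'\coloneqq\beta+C_2\eps,\qquad e^{-\beta x_0}\coloneqq K\eps,\qquad m\coloneqq ne^{-x_0},\qquad a_l\coloneqq-\eps e^{-\beta'l}\cos(lt).
\]
Define
\begin{equation}
u_t(y)\coloneqq1+\sum_{k\ge1}\ \sum_{l_1,\ldots,l_k\ge1}a_{l_1}\cdots a_{l_k}\frac{(y-l_1-\cdots-l_k)_+^k}{k!},\qquad y\ge0.\label{u}
\end{equation}
The sum is finite for each $y$, and $u_t'(y)=\sum_{l\le y}a_lu_t(y-l)$ almost everywhere. Let $F^{(t)}$ be the law under which
\[
P(X>x)=e^{-x}u_t\bigl((x-x_0)_+\bigr).
\]
The characteristic equation of the delay equation for $u_t$ is
\[
\lambda=f(\lambda),\qquad f(x)\coloneqq-\sum_{l\ge1}a_le^{lx}.
\]
We have $|f|\le C\eps$ on the disc $|x|\le\min(\beta,1)/2$. By Lemma \ref{Lem1}, the equation has a unique root $\lambda=\lambda(t)$ there. It is real by symmetry, and $|\lambda|\le C\eps$.

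\begin{lemma}\label{Lem7}
For suitable $K$ and $C_2$ and all small $\eps$, $F^{(t)}$ is a distribution in $\HH$ with $\theta(F^{(t)})=-\log\{1+\lambda(t)\}$.
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $K$ or $C_2$. Put $q(y)\coloneqq e^{\lambda y}u_t(y)$ and $\tilde a(y)\coloneqq\sum_{l>y}a_le^{\lambda l}$. Then $|\tilde a(y)|\le C\eps e^{-(\beta'-|\lambda|)y}$. Using $\lambda=-\sum_la_le^{\lambda l}$ and $q(0)=1$, the delay equation becomes
\[
q'(y)=-\tilde a(y)-\int_0^y\tilde a(y-z)q'(z)\,dz.
\]
Gronwall's inequality gives $|q'(y)|\le C\eps e^{-(\beta'-C\eps)y}$. Hence $q=1+O(\eps)$ uniformly, and $q(\infty)$ exists. The hazard of $X$ is therefore $1+O(\eps)$, so $F^{(t)}$ is a distribution.

With $y=(x-x_0)_+$, we have $H(x)=x+\lambda y-\log q(y)$. Take $\alpha=1+\lambda$ and $d=-\lambda x_0-\log q(\infty)$. Then
\[
H(x)-\alpha x-d=\lambda(x_0-x)_++\log\{q(\infty)/q(y)\}.
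\]
For $x\le x_0$, we have $H(x)=x$, and the right-hand side is bounded by $C\eps e^{\beta(x_0-x)}=(C/K)e^{-\beta H(x)}$. For $x>x_0$, it is bounded by $C\eps e^{-(\beta'-C\eps)y}$, whereas $e^{-\beta H(x)}\ge K\eps e^{-\beta(1+C\eps)y}$. Thus (\ref{haz}) holds when $K$ and $C_2$ are large.
\end{proof}

The next two lemmas compare the $N$th Fourier coefficients in $t$ of the parameter and of the likelihood. The first is inflated by a factor $\exp(c\sqrt\eps N)$, whereas the inflation of the second can be made much smaller.

\begin{lemma}\label{Lem8}
For every integer $N\ge1$,
\[
G_N\coloneqq\frac1{2\pi}\int_0^{2\pi}\log\{1+\lambda(t)\}\cos(Nt)\,dt\ge\frac\eps{32}\,e^{-\beta'N}e^{\sqrt\eps N/4}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{Lem1} with $\Psi(x)=\log(1+x)$. Writing $l=l_1+\cdots+l_k$, we obtain
\[
\log\{1+\lambda(t)\}=\sum_{k\ge1}\sum_{l_1,\ldots,l_k\ge1}c_{l,k}\,\eps^ke^{-\beta'l}\prod_{i=1}^k\cos(l_it),\qquad
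c_{l,k}\coloneqq\frac1k\sum_{i=0}^{k-1}\frac{(-1)^i\,l^{k-1-i}}{(k-1-i)!}.
\]
Here $kc_{l,k}$ is the coefficient of $x^{k-1}$ in $e^{lx}/(1+x)$. By Cauchy's estimate on $|x|=\min(\beta,1)/2$, the series converges absolutely and uniformly in $t$.

Since $k\le l$, the alternating sum defining $c_{l,k}$ has decreasing terms. Therefore
\[
c_{l,k}\ge\frac{l^{k-1}}{k!}\Bigl(1-\frac{k-1}l\Bigr)>0.
\]
A product of cosines has nonnegative Fourier coefficients, so every term contributes nonnegatively to $G_N$. If $l=N$, the mean of the product against $\cos(Nt)$ is $2^{-k}$.

We keep only the terms with $l=N$ and $k=i+1$, where $i\coloneqq\lfloor\sqrt\eps N/8\rfloor$. There are $\binom{N-1}{i}\ge(N/2)^i/i!$ of them. Using $(i+1)!\le2^ii!$ and $i!\le i^i$, we get
\[
e^{\beta'N}G_N\ge\Bigl(\frac\eps2\Bigr)^{i+1}\frac{(N/2)^i}{i!}\,\frac{N^i}{2\,(i+1)!}\ge\frac\eps4\,\frac{(\eps N^2/8)^i}{(i!)^2}\ge\frac\eps4\,8^i\ge\frac\eps{32}\,e^{\sqrt\eps N/4}.\qedhere
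\]
\end{proof}

Let $\ell_t\coloneqq dF^{(t)}/dF^0$, regarded as a function of $X$, and put
\[
Z_N\coloneqq\frac1{2\pi}\int_0^{2\pi}\prod_{i=1}^n\ell_t(X_i)\cos(Nt)\,dt.
\]

\begin{lemma}\label{Lem9}
There is a constant $C_3$ such that, for all $N\ge1$ and $0<\eta\le1/2$,
\[
E_0Z_N^2\le C_3m\eps^2\exp\bigl\{-(2\beta+1-2\eta)N+C_3m\eps^2/\eta\bigr\}.
\]
\end{lemma}

\begin{proof}
{\it Step 1.} We have $\ell_t=1$ for $x\le x_0$, and $\ell_t=u_t(y)-u_t'(y)$ for $y=x-x_0>0$. Expand $\ell_t-1=\sum_{a\in\mathbb{Z}}h_a(y)e^{{\rm i}at}$, where the $h_a$ are real.

A term of (\ref{u}) with $l_1+\cdots+l_k=l$ contains only frequencies $|a|\le l$, and it vanishes for $y<l$. Since $z^k/k!\le4^ke^{z/4}$ for $z\ge0$,
\[
|h_a(y)|\le\sum_{\max(|a|,1)\le l\le y}e^{-\beta'l}e^{(y-l)/4}\sum_{k=1}^l2(4\eps)^k\binom{l-1}{k-1}.
\]
The inner sum is $8\eps(1+4\eps)^{l-1}$, and $\beta'-4\eps\ge\beta$. Hence
\[
|h_a(y)|\le C\eps e^{-\beta|a|}e^{(y-|a|)/4}I(y\ge|a|).
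\]
Integrating against $e^{-x_0-y}dy$, we find that $\Gamma_{ab}\coloneqq E_0h_ah_b$ satisfies
\[
n|\Gamma_{ab}|\le Cm\eps^2e^{-(\beta+1/2)(|a|+|b|)}e^{-\left||a|-|b|\right|/4}.
\]

{\it Step 2.} Put $\tilde\Gamma_{ab}\coloneqq n|\Gamma_{ab}|e^{(\beta+1/2-\eta)(|a|+|b|)}$. By Step 1,
\[
\sup_{a,b}\tilde\Gamma_{ab}\le Cm\eps^2,\qquad\sum_{a,b}\tilde\Gamma_{ab}\le Cm\eps^2/\eta.
\]
Since $E_0\ell_t=1$ and $\ell_t$ is even in $t$, $E_0Z_N^2$ is the $(N,N)$th Fourier coefficient of
\[
(E_0\ell_t\ell_{t'})^n=\Bigl(1+\sum_{a,b}\Gamma_{ab}e^{{\rm i}(at+bt')}\Bigr)^n.
\]
In the term of order $k$ of the binomial expansion, the frequencies satisfy $\sum_{i\le k}a_i=\sum_{i\le k}b_i=N$. Thus $\sum_i(|a_i|+|b_i|)\ge2N$, and the last pair $(a_k,b_k)$ is determined by the others. It follows that
\[
E_0Z_N^2\le e^{-(2\beta+1-2\eta)N}\sum_{k\ge1}\frac1{k!}\,Cm\eps^2\Bigl(\frac{Cm\eps^2}\eta\Bigr)^{k-1},
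\]
which proves the lemma.
\end{proof}

\begin{proposition}\label{Pro2}
For every $C_*>0$ there is $c>0$ such that $\RR(n,J)\ge c\rho e^{c\Lambda}$ for all large $n$ and all $J$ with $L\le C_*n$.
\end{proposition}

\begin{proof}
If $\Lambda\le1$, this follows from Lemma \ref{Lem6}. Let $\Lambda>1$, that is, $L>n^{\beta/(3\beta+2)}$.

Let $\Pi_\pm$ give mass $1/2$ to $F^0$, and mass $1/2$ to $F^{(t)}$ with $t$ having density $\{1\pm\cos(Nt)\}/(2\pi)$. The means of $\theta$ differ by $G_N$. The densities of $P_{\Pi_\pm}$ with respect to $(F^0)^{\otimes n}$ are at least $1/2$, and they differ by $Z_N$. Hence $\chi^2(P_{\Pi_+}\|P_{\Pi_-})\le2E_0Z_N^2$.

For a small constant $\kappa$, choose $\eps$ so that $m\eps=\kappa L$. Since $m=n(K\eps)^{1/\beta}$, we have $\eps\asymp(\kappa L/n)^{\beta/(\beta+1)}$. This is as small as required when $\kappa C_*$ is small. Let $N$ be the smallest positive integer such that
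\begin{equation}
8C_3Jm\eps^2\exp\{-(2\beta+1)N+\sqrt\eps N/16\}\le1.\label{N}
\end{equation}
Because $\log(Jm\eps^2)\ge L-O(\log n)$, we have $N\ge L/(4\beta+2)$ for large $n$.

Take $\eta=\sqrt\eps/64$ in Lemma \ref{Lem9}. For small $\kappa$,
\[
2\eta N+C_3m\eps^2/\eta=\sqrt\eps N/32+64C_3\kappa\sqrt\eps L\le\sqrt\eps N/16.
\]
Thus (\ref{N}) gives $J\chi^2(P_{\Pi_+}\|P_{\Pi_-})\le1/4$.

The inequality (\ref{N}) fails at $N-1$. Since $m\eps^2e^{-(2\beta+1)N}=K^{1/\beta}n(\eps e^{-\beta N})^{2+1/\beta}$, this implies $\eps e^{-\beta N}\ge c\rho e^{-\sqrt\eps N/32}$. By Lemma \ref{Lem8},
\[
G_N\ge c\rho\exp\bigl\{(1/4-1/32-C_2\sqrt\eps)\sqrt\eps N\bigr\}\ge c\rho e^{\sqrt\eps N/8}\ge c\rho e^{c\Lambda}.
\]
Finally, $JG_N^2\ge cJ\rho^2\to\infty$, because $J$ exceeds every power of $n$. Lemma \ref{Lem5} completes the proof.
\end{proof}

\begin{proposition}\label{Pro3}
For every $n$ there are finitely supported priors $\Pi_\pm$ on $\HH\cap\{|\theta|\le1\}$ with $P_{\Pi_+}=P_{\Pi_-}$, whose means of $\theta$ differ by at least $e^{-Cn}$.
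\end{proposition}

\begin{proof}
We describe the laws of $X$. Let $F_{\rm b}$ be the standard exponential law conditioned on $[0,1]$. Let $F_\alpha$ be the law of $1+E/\alpha$, with $E$ standard exponential. Put
\[
F_{p,\alpha}\coloneqq(1-p)F_{\rm b}+pF_\alpha,\qquad e^{-1}\le p\le e^{-1}+\kappa,\quad\alpha\in\{1,1+\kappa\}.
\]
Then $H(x)=x+O(\kappa)$ on $[0,1]$, and $H$ is affine with slope $\alpha$ on $[1,\infty)$. So (\ref{haz}) holds for a small constant $\kappa$.

Let $p_i\coloneqq e^{-1}+\kappa i/n$ for $i=0,\ldots,n$, and let $\nu_i\coloneqq\prod_{k\ne i}p_k/(p_k-p_i)$. These weights extrapolate every polynomial of degree at most $n$ to $p=0$. They satisfy $\sum_i\nu_i=1$ and
\[
\sum_i|\nu_i|\le\sum_i\frac{(n/\kappa)^n}{i!\,(n-i)!}\le(2e/\kappa)^n.
\]
The measure $F_{p,\alpha}^{\otimes n}$ is a polynomial of degree $n$ in $p$. Hence $\sum_i\nu_iF_{p_i,\alpha}^{\otimes n}=F_{\rm b}^{\otimes n}$ for both values of $\alpha$.

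Consider the signed measure with mass $\nu_i$ at $F_{p_i,1}$ and mass $-\nu_i$ at $F_{p_i,1+\kappa}$. It integrates $F^{\otimes n}$ to zero and $\theta$ to $\log(1+\kappa)$. Its positive and negative parts both have mass $\sum_i|\nu_i|$. Normalizing them gives $\Pi_\pm$.
\end{proof}

\section{Proofs of the main results}\label{S3}

\begin{proof}[Proof of Theorem \ref{Thm1}]
Let $L\le c_0n$, allow $J\ge1$ to be real, and choose $(m,D)$ by (\ref{tune}). For small $c_0$ and large $n$, we have $\eps\le\eps_0$. Also $1\le D\le\log(n/n_0)+1\le2L\le\eps m$. Hence (\ref{range}) holds.

If $n_0\ge m_*$, then $m\le4n_0$ and $D\le2$. Otherwise $m\le4m_*$, so that $\sqrt\eps D\le C\Lambda$. In both cases $n_0/e\le me^{-D}\le n_0$, where $(n_0/n)^\beta=\rho$ and $1/n_0=J\rho^2$. Proposition \ref{Pro1} gives
\begin{equation}
|E\hat\theta_j-\theta(F_j)|\le C\rho e^{C\Lambda},\qquad{\rm var}(\hat\theta_j)\le CJ\rho^2e^{C\Lambda}.\label{final}
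\end{equation}
By independence of the areas, this proves the upper bound in (\ref{main1}). We decrease $c_0$ so that
\begin{equation}
\rho e^{C\Lambda}\le\rho^{1/2}\qquad\text{whenever }L\le c_0n.\label{half}
\end{equation}
If $L>c_0n$, the estimator is tuned for $J_0\le J$. Then (\ref{final}) and (\ref{half}) at $J_0$ prove the upper bound in (\ref{main2}).

The lower bound in (\ref{main1}) is Proposition \ref{Pro2}. For (\ref{main2}), let $G\ge e^{-Cn}$ be the gap in Proposition \ref{Pro3}. If $JG^2\ge128$, Lemma \ref{Lem5} gives $\RR(n,J)\ge G/10$. Otherwise $J\le128e^{2Cn}$, and Lemma \ref{Lem6} gives $\RR(n,J)\ge e^{-C'n}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor1}]
The quantity $\Lambda$ is bounded exactly when $\log J=O(n^{\beta/(3\beta+2)})$, and $\Lambda=o(L)$ when $L=o(n)$. Thus (\ref{main1}) gives the sufficiency and the last statement.

Suppose now that $\Lambda\to\infty$ along a subsequence. Choose $C_*\ge c_0$ so large that $L>C_*n$ implies $\rho\le e^{-2Cn}$, with $C$ as in (\ref{main2}). Then $\RR(n,J)/\rho\to\infty$, by Proposition \ref{Pro2} where $L\le C_*n$ and by (\ref{main2}) elsewhere.
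\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
(i) Proposition \ref{Pro3} gives $d_n\ge e^{-Cn}$. If $P_\Pi=P_{\Pi'}$, a statistic with uniformly bounded bias has the same mean under both priors, and so $d_n\le2B_n$. Finally, (\ref{final}) and (\ref{half}) at $J_0$ give $2B_n\le e^{-cn}$.

(ii) The bias bound in (\ref{final}) is continuous in the real variable $J$. It exceeds $B$ at $J=1$. By (\ref{half}), it is below $B$ at $J_0$ if $c_1$ is small. Choose $J$ at which it equals $B$. Then (\ref{half}) gives $L\le CL_B$. Since $J\rho^2=n^{-1}\rho^{-1/\beta}$, the variance bound in (\ref{final}) is at most $Cn^{-1}B^{-1/\beta}e^{C\Lambda_B}$.

Conversely, averaging a statistic over $J$ areas shows that $\RR(n,J)^2\le B^2+V_n(B)/J$. The lower bound in (\ref{main1}) is at least $2B$ at $J=1$. For small $c_1$, it is below $2B$ at $\lfloor J_0\rfloor$, by (\ref{main1}) and (\ref{half}). Let $J+1$ be the first integer at which it is below $2B$. Then $V_n(B)\ge3JB^2$. With $\rho$, $L$ and $\Lambda$ evaluated at $J+1$, we have $\rho\le CBe^{-c\Lambda}$, that is,
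\[
n(J+1)\ge cB^{-2-1/\beta}e^{c\Lambda}.
\]
This implies $L\ge L_B$ for large $n$, and hence $\Lambda\ge\Lambda_B$. The lower bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor2}]
With probability tending to one, all cells have $|\log\gamma|\le n$. Condition on the random effects in this event. The constants in Proposition \ref{Pro1} are uniform over $M\le n$, so (\ref{final}) applies to every cell, with $\Lambda=O(1)$. For each $\bm x$, the average over the areas therefore estimates $\theta_{\rm A}+J^{-1}\sum_jU_j+\bm\theta_{\rm B}^\top\bm x$ with error $O_P(\rho)$. Least squares is a fixed linear map, which proves the first claim.

For the second claim, let $\log Y=\gamma(U_j,\bm x)X$. Under one hypothesis, $X$ is standard exponential. Under the other, $X$ has the law in the proof of Lemma \ref{Lem6} with $1+\delta=\exp(-c\rho x_1)$, where $x_1$ is the first component of $\bm x$. Both hypotheses satisfy (\ref{Hall}) and (\ref{MEM}), with the same random effects. Their first slopes differ by $c\rho$. The total Kullback--Leibler divergence is $O(nJ(c\rho)^{2+1/\beta})$, which is small for small $c$. Hence the two hypotheses cannot be tested consistently.
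\end{proof}

\end{document}
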